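# Budget Additivity in Distributionally Robust Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust ranking and selection (DRR&S) compares $k$ simulated alternatives by their worst-case means over $m$ input distributions. Only $k+m-1$ of the $km$ scenarios need to be sampled infinitely often, yet the procedures with this property still spend at least $km$ observations. We determine when the *total* budget can be additive, for every assumption on bounded means that survives deleting, duplicating, and relabeling alternatives and distributions. The answer depends on one pattern: many alternatives, each performing badly under its own distribution and better under those of the others. If the assumption excludes this pattern, $O(k+m)$ observations suffice. If it permits the pattern with nearly equal off-diagonal means, order $km$ is necessary. In all remaining cases the budget is superlinear but polynomially smaller than $km$, and these cases disappear when mixtures are allowed. One procedure attains all three upper bounds without knowing the assumption or the optimality gap, and its error guarantee requires no structural assumption. For arbitrary bounded simulation models, a family of input distributions is additive exactly when it is totally bounded in total variation. Otherwise it is multiplicative.

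## 1. Introduction

In ranking and selection, a decision maker spends a limited number of simulation runs to choose among $k$ alternatives. When the data do not determine the input model, the DRR&S formulation of Fan et al. (2020) retains $m$ candidate distributions and ranks alternatives by their worst-case means. Each alternative–distribution pair is a scenario, so protection against input uncertainty appears to multiply the simulation cost by $m$.

The literature suggests that the true cost is *additive*. The error bound of Fan et al. (2020) and the oracle allocations of Gao et al. (2017) and Wan et al. (2024) concentrate on $k+m-1$ scenarios. Li, Wan, and Hong (2025) establish the sequential counterpart. Consistency requires $k+m-1$ scenarios to be sampled infinitely often, and their additive allocation procedure attains this number. They also find that the scenario used to dismiss an alternative need not be its worst case.

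These results describe where the budget eventually goes. They do not say how large it must be. The procedures begin by sampling all $km$ scenarios, as do those for the equivalent maximin bandit problem (Garivier et al. 2016; Li, Nguyen, and Jun 2026). Without further assumptions this cost is unavoidable. Simulation models, however, have structure, and Li, Wan, and Hong name structured ambiguity sets as a direction for research.

For related problems, particular structures are known to help. Linear or nearly linear costs have been obtained under a strict saddle point (Dallant et al. 2024, Maiti et al. 2024), few distinct rows (Lee et al. 2023), and well-conditioned low rank (Jedra et al. 2024, Stojanovic et al. 2024). Each result gives a sufficient condition and a procedure designed for it. To our knowledge, no necessary and sufficient condition is available.

We ask two questions. *Under which assumptions does a total budget of order $k+m$ suffice, and under which is order $km$ necessary* (Question 1)? *Must the decision maker know, or even trust, the assumption* (Question 2)? We answer both for all assumptions that are preserved when alternatives and distributions are deleted, duplicated, or relabeled.

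*One pattern characterizes budget additivity.* Call a square submatrix of means a diagonal if its diagonal entries exceed all its other entries by a fixed margin. The budget is $O(k+m)$ if and only if diagonals have bounded size.

*Flat diagonals characterize multiplicative cost.* Order $km$ is necessary exactly when large diagonals occur with nearly constant off-diagonal entries. Two gaps follow for $k=m=n$. A budget of $o(n\log n)$ can always be reduced to $O(n)$, and a budget of $o(n^2)$ can always be reduced to $O(n^{2-\rho})$ for some $\rho>0$. We do not determine the exact order between the two gaps.

*With mixtures, only the two extremes remain.* If alternatives may be randomized and distributions mixed, every assumption is additive or multiplicative. The same holds when only the input distributions are restricted. Compact parametric families are additive, whereas Kullback–Leibler balls around a nonatomic distribution are multiplicative at every positive radius.

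*The assumption need not be known.* A single procedure has error probability at most $\alpha$ on every instance and stops within the appropriate bound under every assumption. The saving depends on leaving worst cases unidentified: identifying them can cost order $km$ even when selection costs $O(k+m)$.

Section 2 gives the model and the lower bounds. Sections 3 and 4 construct screening procedures, Section 5 derives the classification, and Section 6 concludes. Proofs are in the E-Companion.

## 2. Problem Formulation and Preliminaries

Let $k,m\ge2$ and write $[n]=\{1,\dots,n\}$. Observations of scenario $(i,j)$ are normal with unknown mean $\mu_{ij}\in[0,1]$ and unknown variance in $(0,1]$. All observations are independent. We also call alternatives *rows* and input distributions *columns*.

The worst-case mean of row $i$ is $v_i=\max_j\mu_{ij}$. The best row $i^*$ minimizes $v_i$, and the *gap* is $\min_{i\ne i^*}v_i-v_{i^*}$. A procedure samples scenarios adaptively, possibly at random, and selects a row $\hat b$. Its probability of correct selection (PCS) is $\Pr\{\hat b=i^*\}$.

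**Definition 1 (Class and Budget).** A *class* $\mathcal C$ is a set of finite matrices with entries in $[0,1]$ that is closed under deleting, duplicating, and permuting rows and columns. Its *budget* $N_{\mathcal C}(k,m,\delta)$ is the least $N$ for which some procedure using at most $N$ observations has $\mathrm{PCS}\ge0.9$ on every $k\times m$ instance with $\mu\in\mathcal C$ and gap at least $\delta$.

Every assumption of the following form defines a class: $\mu_{ij}=g(x_i,P_j)$, where the response $g$, the decisions $x_i$, and the distributions $P_j$ range over given sets. The level $0.9$ is immaterial, since majority voting over independent runs makes the error probability decay exponentially in $N/N_{\mathcal C}$.

**Definition 2 (Diagonals).** For $d\ge2$ and $\gamma>0$, scenarios $(i_1,j_1),\dots,(i_d,j_d)$ form a *$\gamma$-diagonal of size $d$* if
$$\min_s\mu_{i_sj_s}\ \ge\ \gamma+\max_{s\ne t}\mu_{i_sj_t}.$$
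The diagonal is *$\eta$-flat* if the means $\mu_{i_sj_t}$ with $s\ne t$ differ from one another by at most $\eta$.

A class *has large diagonals* if, for some $\gamma>0$, its members contain $\gamma$-diagonals of every size. It *has large flat diagonals* if, for some $\gamma>0$, they contain $\eta$-flat $\gamma$-diagonals of every size for every $\eta>0$.

The inequality forces the rows of a diagonal to be distinct, and likewise its columns. The size of the largest diagonal is a scale-sensitive relative of the star number of Hanneke and Yang (2015).

**Theorem 1 (Necessary Budget).** *The following hold for all sufficiently small $\delta$, depending only on $\mathcal C$, and all $k,m\ge2$.*

1. *If $\mathcal C$ has large diagonals, then $N_{\mathcal C}(k,m,\delta)\ge (k\log m)/50$.*
2. *If $\mathcal C$ has large flat diagonals, then $N_{\mathcal C}(k,m,\delta)\ge km/30$.*

In a diagonal, each row must be dismissed by its own column. When the diagonal is flat, the other entries carry no information about where that column is. Most of our work lies in showing that these are the only obstructions.

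## 3. An Additive Screening Procedure and Its Budget Analysis

### 3.1. Screening at a Threshold

Fix a threshold $\theta$, a resolution $\varepsilon\in(0,1]$, and an error level $\beta\in(0,0.01]$. A *screening procedure* returns a row, returns "none," or gives up. We allow it to run on matrices with a single row.

- The procedure is *sound* if, on every matrix that has a row with $v_i\le\theta$, it returns "none" with probability at most $\beta$.
- A matrix is *separated* if at most one row has $v_i\le\theta$ and all other rows have $v_i\ge\theta+8\varepsilon$. The *right answer* is that row, or "none" if there is no such row.

To *read* a scenario at accuracy $\zeta$ is to average $\lceil2\zeta^{-2}\log(2km/\beta)\rceil$ of its observations. The reading $\hat\mu_{ij}$ is stored and reused. In the analysis we may generate all $km$ readings in advance. With probability at least $1-\beta$, they are all within $\zeta$ of their means.

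### 3.2. Small Diagonals Force Shared Columns

In both lemmas, $\mu$ has no $\varepsilon$-diagonal of size $d$, and $a$ is any real number.

**Lemma 1 (Sharing).** *If $(i,j)$ and $(i',j')$ are i.i.d. random scenarios and $\mu_{ij}\ge a+\varepsilon$ almost surely, then $\Pr\{\mu_{i'j}>a\}\ge d^{-2}$.*

**Lemma 2 (A Bounded Cover).** *There is a set $J^*$ of at most $d^4$ columns such that every row with $v_i\ge a+2\varepsilon$ has $\max_{j\in J^*}\mu_{ij}>a$.*

Lemma 1 is in the spirit of the bound of Harutyunyan et al. (2018) on fractional domination by the independence number. Lemma 2 removes all dependence on $k$ and $m$, at the price of a second margin $\varepsilon$.

### 3.3. The Procedure

We borrow the terms $k$-step and $m$-step from Li, Wan, and Hong (2025). The outer loop follows Clarkson's (1995) method for linear programming: solve the problem on about $\sqrt m$ constraints, add the violated ones, and repeat.

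**Procedure 1 (Additive Screening).** The inputs are $\theta,\varepsilon,\beta,d$. Readings have accuracy $\varepsilon$. Put $D=d^4+1$ and $\beta'=\beta/D$. Let $W$ consist of $\lceil\sqrt m\log(100k)\rceil$ independent uniform columns. Perform $D$ rounds of the following two steps.

***$k$-step.*** Set $S=[k]$. For stages $t=1,2,\dots$:

1. If $S$ is empty, stop and return "none."
2. Draw $i$ uniformly from $S$, read its entries in $W$, and let $w(i)\in W$ have the largest reading. If $\hat\mu_{iw(i)}\le\theta+3\varepsilon$, make $i$ the *candidate* of this round and go to the $m$-step.
3. Otherwise, for every $i'\in S$, take $\lceil8\varepsilon^{-2}\log(2t^2/\beta')\rceil$ new observations of $(i',w(i))$. Delete $i'$ from $S$ if their average exceeds $\theta+\varepsilon/2$.

***$m$-step.*** For the candidate $i$ and each column $j$, take new observations $X_1,X_2,\dots$ of $(i,j)$ and form $Y_n=\sum_{u\le n}(X_u-\theta-5\varepsilon)$. Abandon $j$ as soon as $Y_n\le-\log(1/\beta')/(2\varepsilon)$. If $j$ survives $\lceil2\varepsilon^{-2}\log(m/\beta')\rceil$ observations, stop sampling it and add it to $W$.

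After round $D$, return one of the $D$ candidates uniformly at random.

By Lemma 1, the set $S$ shrinks geometrically during a $k$-step. If the candidate is not the best row, the $m$-step adds a new column of the cover in Lemma 2. A bounded number of rounds therefore suffices.

**Proposition 1 (Additive Screening).** *Procedure 1 is sound. On a separated matrix with no $\varepsilon$-diagonal of size $d$, with probability at least $1/(2d^4)$ it returns the right answer within*
$$C\,d^{10}\varepsilon^{-2}\log(1/\beta)\,(k+m)$$
*observations, where $C$ is absolute.*

A success probability independent of $k$ and $m$ is enough, because Section 5 repeats the procedure and verifies its answers.

## 4. Screening without Shared Columns

Suppose now that only *flat* diagonals are excluded. Each row may then need its own column, and Section 3 no longer applies. We show that the other entries must reveal information about where these columns are.

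Fix $\eta\le\varepsilon$ and use readings of accuracy $\eta/3$. Call a scenario *low* if $\hat\mu_{ij}\le\theta+\varepsilon$ and *high* if $\hat\mu_{ij}\ge\theta+7\varepsilon$. A low scenario has *color* $\lfloor3\hat\mu_{ij}/\eta\rfloor$.

The procedure maintains a set $E$ of scenarios still under consideration. A tuple of scenarios $e_s=(i_s,j_s)$, $s\in[d]$, is *admissible* if every $e_s$ lies in $E$ and all scenarios $(i_s,j_t)$ with $s\ne t$ are low and have one color.

When $E$ is dense, the counting argument of Kővári et al. (1954) gives many admissible tuples. None consists of $d$ high scenarios, since that would be a flat diagonal. The procedure nevertheless tries to build one, a scenario at a time. Where the attempt fails, it has found a large part of $E$ containing very few high scenarios, which it can discard without reading it in full.

**Procedure 2 (Screening by Pruning).** The inputs are $\theta,\varepsilon,\beta,d,\eta$. Put
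$$\lambda=\min(k,m)^{1/(2d^2+1)},\quad L=\lceil3/\eta\rceil+3,\quad \tau_s=8^{-s}(2L\lambda)^{-d^2},\quad \ell=\log(200dk^2m/\tau_d).$$

1. Read $\lceil2\lambda\log(100k)\rceil$ independent uniform columns. Let $S$ be the set of rows that are low on all of them.
2. While $|S|\ge4$, run a *phase*. Set $E=\Omega=S\times[m]$. As long as $|E|\ge|\Omega|/\lambda$, make a *pass* through the levels $s=1,\dots,d$:
   - Draw $M=\lceil3\ell/\tau_d\rceil$ independent uniform tuples $(e_{s+1},\dots,e_d)\in\Omega^{d-s}$. Read the whole row and column of every scenario in these tuples, and of $e_1,\dots,e_{s-1}$.
   - Let $G$ be the set of $e\in E$ for which $(e_1,\dots,e_{s-1},e,e_{s+1},\dots,e_d)$ is admissible for at least $2\tau_sM$ of the tuples.
   - Read $\lceil4m\ell\rceil$ independent uniform members of $G$. If one is high, call it $e_s$ and continue. Otherwise remove $G$ from $E$ and end the pass.

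   To finish the phase, read all of $E$ and delete from $S$ every row with a high scenario in $E$.
3. Read the remaining rows. Return one that is entirely low, or "none" if there is no such row.

The procedure gives up if some $G$ is empty, a pass finds $e_d$, or a phase fails to halve $S$.

**Proposition 2 (A Polynomial Saving).** *Procedure 2 is sound. On a separated matrix with no $\eta$-flat $\varepsilon$-diagonal of size $d$, with probability at least $0.9$ it returns the right answer within*
$$C(d,\eta,\beta)\,\frac{km\log^3(km)}{\min(k,m)^{1/(2d^2+1)}}$$
*observations.*

When nothing is excluded, nested median elimination (Even-Dar et al. 2006) gives the following.

**Proposition 3 (Unstructured Screening).** *There is a sound screening procedure that uses at most $C\varepsilon^{-2}\log(1/\beta)\,km$ observations and returns the right answer with probability at least $0.9$ on every separated matrix.*

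## 5. The Classification

### 5.1. One Procedure for All Classes

Call a class *additive* if it does not have large diagonals, *multiplicative* if it has large flat diagonals, and *intermediate* otherwise. Define
$$B_{\mathcal C}(k,m)=\begin{cases}k+m&\text{if }\mathcal C\text{ is additive},\\ km\log^3(km)/\min(k,m)^\rho&\text{if }\mathcal C\text{ is intermediate},\\ km&\text{if }\mathcal C\text{ is multiplicative},\end{cases}$$
where the exponent $\rho$ is supplied by the next theorem.

**Theorem 2 (Adaptation with Unconditional Validity).** *For each $\alpha\in(0,1)$ there is a sequential procedure, whose only inputs are $k,m,\alpha$, with the following properties.*

1. *On every instance with a positive gap, it stops almost surely and has $\mathrm{PCS}\ge1-\alpha$.*
2. *For every class $\mathcal C$ and every $\delta>0$, there are $\rho=\rho(\mathcal C,\delta)\in(0,1)$ and $C=C(\mathcal C,\delta,\alpha)$ such that, on every instance in $\mathcal C$ with gap at least $\delta$, it stops within $CB_{\mathcal C}(k,m)$ observations with probability at least $1-\alpha$.*

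The procedure interleaves screening runs with all parameter values. It accepts a row only after checking that the row lies below the threshold and that a second run finds no other such row. Soundness makes this check valid whether or not the parameters fit the instance.

Taking $\alpha=0.05$ and truncating the procedure gives a fixed-budget procedure with $\mathrm{PCS}\ge0.9$. With Theorem 1, this proves our main result.

**Theorem 3 (Classification of Budgets).** *Let $\mathcal C$ be a class. For every $\delta>0$ there are $C,\rho>0$ such that $N_{\mathcal C}(k,m,\delta)\le CB_{\mathcal C}(k,m)$ for all $k,m\ge2$. For all sufficiently small $\delta$,*
$$\begin{array}{lrcl}
\text{additive:}&&N_{\mathcal C}(k,m,\delta)&\le C(k+m),\\[2pt]
\text{intermediate:}&(k\log m)/50\le&N_{\mathcal C}(k,m,\delta)&\le C\,km\log^3(km)/\min(k,m)^\rho,\\[2pt]
\text{multiplicative:}&km/30\le&N_{\mathcal C}(k,m,\delta)&\le C\,km.
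\end{array}$$

Thus a class is additive if and only if $N_{\mathcal C}(n,n,\delta)=o(n\log n)$ for every $\delta$. It fails to be multiplicative if and only if $N_{\mathcal C}(n,n,\delta)=o(n^2)$ for every $\delta$. Additivity also has a direct modeling interpretation.

**Corollary 1 (A Few Distributions Suffice).** *A class is additive if and only if, for every $\gamma>0$, there is an $r$ such that each member has a set $J$ of at most $r$ columns with $\max_{j\in J}\mu_{ij}\ge v_i-\gamma$ for all $i$.*

### 5.2. Exact Dichotomies

Choosing between two alternatives by a fair coin averages two rows. Choosing between two input distributions in the same way averages two columns. A class *allows mixtures* if it is closed under appending such rows and columns.

**Theorem 4 (Mixtures).** *A class that allows mixtures is additive or multiplicative.*

Next let $\mathcal F$ be any family of distributions for the complete input of one replication. Let $\mathcal C(\mathcal F)$ consist of all matrices $\mu_{ij}=\int h_i\,dP_j$ with $P_j\in\mathcal F$ and measurable $h_i$ taking values in $[0,1]$.

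**Theorem 5 (Families of Input Distributions).** *The class $\mathcal C(\mathcal F)$ is additive if $\mathcal F$ is totally bounded in total variation, and multiplicative otherwise.*

The first case includes finite unions of parametric families that are continuous in total variation over compact parameter sets.

The second case includes every Kullback–Leibler ball of positive radius around a nonatomic $P_0$. Take independent fair signs $r_1,r_2,\dots$ under $P_0$ and put $dP_j=(1+tr_j)\,dP_0$ for small $t>0$. These distributions have divergence at most $t^2$ from $P_0$ and pairwise total variation distance $t/2$.

### 5.3. Examples and Worst-Case Identification

Let $T_n(a,b,c)$ be the $n\times n$ matrix with $a$ above the main diagonal, $b$ below it, and $c$ on it.

| Assumption | Type | Reason |
|---|---|---|
| Rank at most $r$ | Additive | The rows of a $\gamma$-diagonal are $\gamma$-separated in the unit ball of a normed space of dimension at most $r$, so there are at most $(1+2/\gamma)^r$. |
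| $\mu_{ij}=f_j(x_i)$, each $f_j$ convex on an interval | Additive | The middle one of three points cannot be a strict maximizer, so no diagonal has size three. |
| $\mu_{ij}=f_j(x_i)$, each $f_j$ convex on a disk | Multiplicative | Boundary points and hinge functions give every identity matrix. |
| Generated by the matrices $T_n(0,\frac12,1)$ | Intermediate | Each generator is a $\frac12$-diagonal, but no diagonal of size two has equal off-diagonal entries. |

The last class encodes the nuts-and-bolts problem (Alon et al. 1994). The first shows how much is gained by not identifying worst cases.

**Proposition 4 (Cost of Worst-Case Identification).** *Suppose a procedure names a worst-case scenario of every non-best alternative, with probability at least $0.9$, on every instance of rank at most two and gap at least $1/2$. Then its budget is at least $2(k-1)(m-1)$.*

Selection on the same instances needs only $O(k+m)$ observations. The freedom noted by Li, Wan, and Hong, to dismiss an alternative without finding its worst case, is therefore worth a factor of order $\min(k,m)$.

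## 6. Conclusion

An additive total budget is possible in DRR&S exactly when diagonals have bounded size, and a multiplicative budget is necessary exactly when large flat diagonals occur. One procedure adapts to all three types of class without relying on structure for its validity.

Three limitations remain. First, we have not determined the order of the budget for intermediate classes, and we do not know whether it is always $n^{1+o(1)}$ when $k=m=n$. Second, the constants are large, so the results concern growth in $k$ and $m$ and make no claim about small problems. Third, the classification does not cover assumptions that can be destroyed by deleting a row or column, such as the existence of a saddle point, or procedures that use information beyond the simulation outputs.

# E-Companion

## EC.1. Technical Supplement to Section 2

### EC.1.1. Preliminaries

All lower bounds use unit variances. For a run of bounded length, possibly stopped early, the Kullback–Leibler divergence between its laws under $\mu$ and $\mu'$ is
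$$\mathrm{KL}=\tfrac12\sum_{i,j}\mathrm E_\mu[n_{ij}](\mu_{ij}-\mu'_{ij})^2,\tag{EC.1}$$
where $n_{ij}$ counts the observations of $(i,j)$. This is the usual chain rule; see Kaufmann et al. (2016). For laws $\mathbb P,\mathbb Q$ and any event $H$, Pinsker's inequality and the data-processing inequality give
$$|\mathbb P(H)-\mathbb Q(H)|\le\sqrt{\mathrm{KL}(\mathbb P\|\mathbb Q)/2},\qquad \mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(H)\log\frac1{\mathbb Q(H)}-\log2.\tag{EC.2}$$

**Lemma EC.1 (Normal Form).** *Suppose the members of $\mathcal C$ contain $\gamma$-diagonals of every size. Then there are $a,b,c\in[0,1]$ with $c\ge\max(a,b)+\gamma$ such that every $T_n(a,b,c)$ is a limit of members of $\mathcal C$. If the diagonals can be chosen $\eta$-flat for every $\eta>0$, one can take $a=b$.*

*Proof.* Partition $[0,1]^3$ into cubes of side $1/n$. In a sufficiently large diagonal, color each pair $s<t$ by the cube containing $(\mu_{i_sj_t},\mu_{i_tj_s},\mu_{i_sj_s})$. Ramsey's theorem gives $n+1$ indices whose pairs all have one color.

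Let $(a_n,b_n,c_n)$ be the triple of one such pair, so that $c_n\ge\max(a_n,b_n)+\gamma$. The first $n$ indices define a member of $\mathcal C$ within $1/n$ of $T_n(a_n,b_n,c_n)$ entrywise. In the flat case, start from a $(1/n)$-flat diagonal, so that $|a_n-b_n|\le1/n$. Pass to a convergent subsequence of the triples and take leading submatrices. ∎

### EC.1.2. Proof of Theorem 1

Take $a,b,c,\gamma$ from Lemma EC.1 and let $\delta<\gamma$. Consider a procedure with budget $N$ that meets Definition 1. By (EC.1) and (EC.2), its selection probabilities are continuous in $\mu$. It therefore has $\mathrm{PCS}\ge0.9$ on every limit of members of $\mathcal C$ with gap at least $\gamma$.

*The instances.* Keep columns $2,4,\dots,2m$ of $T_{2m}(a,b,c)$ and renumber them $1,\dots,m$. Rows $2p$ and $2p-1$ then differ only in column $p$, where they equal $c$ and $a$, respectively.

Draw $\pi(1),\dots,\pi(k)$ independently and uniformly from $[m]$. Under $\mathbb P_0$, each alternative $u$ is a copy of row $2\pi(u)$. Under $\mathbb P_i$, alternative $i$ is changed to row $2\pi(i)-1$. It is then best with gap at least $\gamma$, so $\mathbb P_i\{\hat b=i\}\ge0.9$.

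*A lightly sampled row.* Put $q=\lfloor10N/k\rfloor$. Let $A_i$ be the event that $\hat b=i$ or row $i$ receives more than $q$ observations. On every run, at most $1+k/10\le0.6k$ of these events occur. Hence some $i$ satisfies
$$\mathbb P_i(A_i)-\mathbb P_0(A_i)\ge0.3.\tag{EC.3}$$
Stop the run when it requests observation $q+1$ from row $i$. The stopped run determines $A_i$, so (EC.3) forces $q\ge1$. All laws below are joint laws of $\pi$ and the stopped run.

*Part 2.* If $a=b$, the matrix under $\mathbb P_i$ does not depend on $\pi(i)$. The expected number of observations of $(i,\pi(i))$ is then at most $q/m$, so $\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le q/(2m)$. By (EC.2) and (EC.3), $q\ge0.36m$. Thus $N\ge qk/10\ge km/30$.

*Part 1.* Let $H$ be the event that the stopped run samples $(i,\pi(i))$. The runs under $\mathbb P_0$ and $\mathbb P_i$ can be coupled to agree until this happens, so $\mathbb P_i(H)\ge0.3$.

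Let $\mathbb Q$ be the law obtained by setting all means in row $i$ to zero. Then $\mathbb Q(H)\le q/m$ and $\mathrm{KL}(\mathbb P_i\|\mathbb Q)\le q/2$. If $q\le m$, (EC.2) gives
$$0.3\log m\le q/2+0.3\log q+\log2\le1.5q.$$
So $q\ge0.2\log m$, which also holds if $q>m$. Thus $N\ge(k\log m)/50$. ∎

## EC.2. Technical Supplement to Section 3

### EC.2.1. Proof of Lemma 1

Take $d$ independent copies $(i_s,j_s)$. Some $\mu_{i_sj_t}$ with $s\ne t$ must exceed $a$, since otherwise the copies form an $\varepsilon$-diagonal. The $d(d-1)$ events $\{\mu_{i_sj_t}>a\}$ have equal probability, so each has probability at least $d^{-2}$. ∎

### EC.2.2. Proof of Lemma 2

Let $S=\{i:v_i\ge a+2\varepsilon\}$, which we may assume is nonempty. Given a distribution $p$ on $S$, pair a row drawn from $p$ with one of its worst-case columns. Lemma 1 at level $a+\varepsilon$ shows that some column $j$ has $p\{i:\mu_{ij}>a+\varepsilon\}\ge d^{-2}$. By the minimax theorem, there is a distribution $q$ on columns with
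$$q\{j:\mu_{ij}>a+\varepsilon\}\ge d^{-2}\qquad\text{for all }i\in S.$$

Suppose no suitable $J^*$ exists. Draw independent blocks $J_1,\dots,J_d$, each consisting of $d^3$ independent columns from $q$. For each $s$, some row of $S$ has all its entries in $\bigcup_{t\ne s}J_t$ at most $a$. Let $i_s$ be the first such row.

The row $i_s$ is independent of $J_s$. So, except with probability $(1-d^{-2})^{d^3}\le e^{-d}$, the block $J_s$ contains a column $j_s$ with $\mu_{i_sj_s}>a+\varepsilon$. Since $de^{-d}<1$, some realization supplies $j_s$ for every $s$. The scenarios $(i_s,j_s)$ then form an $\varepsilon$-diagonal of size $d$, a contradiction. ∎

### EC.2.3. Proof of Proposition 1

*Soundness.* Fix a row with $v_i\le\theta$. By the normal tail bound, stage $t$ of a $k$-step deletes it with probability at most $\beta'/(2t^2)$. Summing over stages and rounds gives at most $D\beta'=\beta$. The answer "none" requires such a deletion.

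*Initial events.* Now assume the hypotheses of the proposition, and let $W_0$ be the initial column set. With probability at least $0.98$, both of the following hold:

- All readings are within $\varepsilon$ of their means.
- Every row with more than $\sqrt m$ means above $\theta+4\varepsilon$ has one of them in $W_0$.

For the second statement, a given row fails with probability at most $\exp(-\log(100k))$. Condition on readings and a set $W_0$ with these properties. Every candidate then has all its means in the current $W$ at most $\theta+4\varepsilon$. Consequently it has at most $\sqrt m$ means above that value.

*Cost of a $k$-step.* Let $Z_t$ be $|S|$ at the start of stage $t$, or zero if the step has ended. Let $S'$ be the set of $i\in S$ with $\hat\mu_{iw(i)}>\theta+3\varepsilon$, and put $b=|S'|/|S|$. The step continues only if the drawn row lies in $S'$.

Rows in $S'$ satisfy $\mu_{iw(i)}>\theta+2\varepsilon$. By Lemma 1, given that the drawn row $i$ lies in $S'$, on average at least $|S'|/d^2$ rows $i'$ have $\mu_{i'w(i)}>\theta+\varepsilon$. Each of them is deleted with probability at least $1/2$. With $\kappa=1/(2d^2)$,
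$$\mathrm E[Z_{t+1}\mid\text{past}]\le b(1-\kappa b)Z_t\le(1-\kappa)Z_t.$$

The expected number of stages that draw a row is therefore at most $\sum_t\min\{1,k(1-\kappa)^{t-1}\}=O(d^2\log(km))$. Each such stage makes at most $|W|$ readings. By Jensen's inequality, the expected number of new observations is
$$O\Big(k\varepsilon^{-2}\sum_t(1-\kappa)^{t-1}\log(2t^2/\beta')\Big)=O\big(kd^2\varepsilon^{-2}\log(d/\beta)\big).$$

*Cost of an $m$-step.* Put $h=\log(1/\beta')/(2\varepsilon)$. If $\mu_{ij}\le\theta+4\varepsilon$, then
$$\Pr\{Y_n>-h\}\le e^{\varepsilon h}\,\mathrm Ee^{\varepsilon Y_n}\le(\beta')^{-1/2}e^{-n\varepsilon^2/2}.$$
Such a column uses $O(\varepsilon^{-2}\log(1/\beta'))$ observations in expectation and is added with probability at most $1/m$. There are at most $\sqrt m$ other columns, each using $O(\varepsilon^{-2}\log(m/\beta'))$ observations.

The step thus costs $O(m\varepsilon^{-2}\log(d/\beta))$ in expectation, and throughout the procedure
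$$\mathrm E|W|\le|W_0|+D(\sqrt m+1).$$
Sum over the $D$ rounds and use $\sqrt m\log^3(km)=O(k+m)$. The expected total cost is $O(d^{10}\varepsilon^{-2}\log(1/\beta)(k+m))$.

*The answer.* Take $J^*$ from Lemma 2 with $a=\theta+6\varepsilon$. A candidate with $v_i\ge\theta+8\varepsilon$ has a column $j\in J^*$ with $\mu_{ij}>\theta+6\varepsilon$, and this column is not yet in $W$. For this column, $e^{-2\varepsilon Y_n}$ is a nonnegative supermartingale. It is therefore abandoned with probability at most $e^{-2\varepsilon h}=\beta'$.

Except with probability $\beta$, each such candidate adds a new member of $J^*$ to $W$, so at most $D-1$ rounds have such a candidate. There are two cases.

- If the right answer is "none," some round has no candidate, and the procedure returns "none."
- If the right answer is a row, that row is never deleted, except with further probability $\beta$. All $D$ rounds then produce candidates, and one of them is that row.

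By Markov's inequality, the cost exceeds ten times the bound on its expectation with probability at most $0.1$. The overall success probability is at least $0.86/D\ge1/(2d^4)$. ∎

## EC.3. Technical Supplement to Section 4

### EC.3.1. Proof of Proposition 2

When all readings are accurate, a row with $v_i\le\theta$ is entirely low and is never deleted. This proves soundness.

Now assume the hypotheses of the proposition and condition on accurate readings. There are at most $L$ colors, and means of one color differ by at most $\eta$. Hence no admissible tuple consists of high scenarios. Every row with $v_i>\theta$ contains a high scenario.

Except with probability $0.01$, every row that survives Step 1 has at most $m/(2\lambda)$ scenarios that are not low. Condition on this as well.

*Many admissible tuples.* Fix a pass, so that $|E|\ge|\Omega|/\lambda$. At least $|\Omega|/(2\lambda)$ members of $E$ are low. The low members of some one color form a set $F\subseteq E$ of density at least $1/(2L\lambda)$ in $\Omega$.

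Let $f(e_1,\dots,e_s)$ be the probability of obtaining an admissible tuple when the remaining coordinates are independent and uniform on $\Omega$. A tuple is admissible if all $d^2$ scenarios $(i_s,j_t)$ lie in $F$. Two applications of Jensen's inequality give
$$f(\emptyset)\ge\mathrm E_{j_1,\dots,j_d}\Big[\Pr_i\{(i,j_t)\in F\ \forall t\}^d\Big]\ge\Big(\mathrm E_i\big[\Pr_j\{(i,j)\in F\}^d\big]\Big)^d\ge(2L\lambda)^{-d^2}=\tau_0.$$

*One level.* Suppose $f(e_1,\dots,e_{s-1})\ge\tau_{s-1}=8\tau_s$, and write $g(e)=f(e_1,\dots,e_{s-1},e)$. The rows and columns read at this level determine admissibility for every $e\in\Omega$, so $G$ can be computed.

By the multiplicative Chernoff bounds, each $e$ violates the inclusions
$$\{e:g(e)\ge4\tau_s\}\subseteq G\subseteq\{e:g(e)\ge\tau_s\}\tag{EC.4}$$
with probability at most $e^{-M\tau_s/3}\le e^{-\ell}$. If $G$ contains at least $|G|/(4m)$ high scenarios, the search misses all of them with probability at most $e^{-\ell}$. Call the level *regular* if neither failure occurs. Given the past, it is irregular with probability at most $2km\,e^{-\ell}$.

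Since $g\le1$ and its average over $\Omega$ is at least $8\tau_s$, a regular level has $|G|\ge4\tau_s|\Omega|$. If the level finds $e_s$, then $f(e_1,\dots,e_s)\ge\tau_s$ by (EC.4), and the argument continues. It cannot find $e_d$, because that would complete an admissible tuple of high scenarios.

*One phase.* While all levels are regular, each pass removes a set $G$ of size at least $\tau_d|\Omega|$ that contains fewer than $|G|/(4m)$ high scenarios. A phase therefore has at most $1/\tau_d$ passes.

The removed sets are disjoint, so together they contain at most $|\Omega|/(4m)=|S|/4$ high scenarios. At most $1+|S|/4\le|S|/2$ rows survive the phase.

Up to and including the first irregular level, there are consequently at most $dk/\tau_d$ levels. By the choice of $\ell$, all levels are regular except with probability $0.01$. In that case the procedure never gives up, and Step 3 returns the right answer. The total failure probability is at most $0.03$.

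*Cost.* Here constants may depend on $d,\eta,\beta$. We have $1/\tau_d=O(\lambda^{d^2})$ and $\ell=O(\log(km))$. There are $O(\lambda^{d^2}\log(km))$ levels, each making $O((k+m)\lambda^{d^2}\log(km))$ readings.

The ends of the phases make at most $2km/\lambda$ readings in total. Steps 1 and 3 make $O(k\lambda\log(km)+m)$. Since
$$(k+m)\lambda^{2d^2}=(k+m)\min(k,m)/\lambda\le2km/\lambda,$$
there are $O(km\log^2(km)/\lambda)$ readings. Each uses $O(\log(km))$ observations. ∎

### EC.3.2. Proof of Proposition 3

Median elimination (Even-Dar et al. 2006) has the following guarantee for $\zeta\in(0,1]$ and $\xi\in(0,1/2]$. Given $n$ arms, it uses $O(n\zeta^{-2}\log(1/\xi))$ observations and, with probability at least $1-\xi$, returns an arm whose mean is within $\zeta$ of the largest. The result is stated for bounded rewards. Its proof uses only the sub-Gaussian tail bound for sample means, so it also applies to our observations.

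Sampling the returned arm afresh gives an *evaluation* of row $i$. This is an estimate within $\varepsilon$ of $v_i$, except with probability $\xi$, at cost $O(m\varepsilon^{-2}\log(1/\xi))$.

Treat row $i$ as a Bernoulli arm that pays one if a fresh evaluation with $\xi=0.1$ is at most $\theta+\varepsilon$. Its mean is at least $0.9$ if $v_i\le\theta$, and at most $0.1$ if $v_i>\theta+2\varepsilon$. Run median elimination on these $k$ arms with tolerance $1/2$ and error $\beta/2$. Evaluate the resulting row with error $\beta/2$. Return it if the estimate is at most $\theta+3\varepsilon$, and return "none" otherwise.

If some row has $v_i\le\theta$, then with probability at least $1-\beta$ the procedure returns a row with $v_i\le\theta+2\varepsilon$. On a separated matrix this is the right answer. If all rows have $v_i\ge\theta+8\varepsilon$, it returns "none" with probability at least $1-\beta/2$. The cost is as stated. ∎

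## EC.4. Technical Supplement to Section 5

### EC.4.1. Proof of Theorem 2

A *configuration* is one of the three screening procedures together with admissible values of its parameters other than $\beta$: rational $\theta,\varepsilon,\eta$ and an integer $d\ge2$. Fix a sequence in which every configuration appears infinitely often.

*Job $g$* uses the $g$th configuration, the error level $\beta_g=2^{-g}\alpha/100$, and its own observations. It has three steps.

1. Screen the whole matrix. Continue only if a row $b$ is returned.
2. Evaluate row $b$ as in Section EC.3.2, with error $\beta_g$. Continue only if the estimate is at most $\theta-\varepsilon$.
3. Screen the matrix without row $b$, using new observations. *Accept* $b$ if the answer is "none."

Assign sampling slot $t$ to job $g$ when $2^{g-1}$ is the largest power of two dividing $t$. Skip the slots of finished jobs. Stop at the first acceptance and select the accepted row.

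*Validity.* Suppose Step 1 of job $g$ returns $b\ne i^*$. If $v_b>\theta$, Step 2 passes with probability at most $\beta_g$. If $v_b\le\theta$, then $v_{i^*}\le\theta$, and by soundness Step 3 accepts with probability at most $\beta_g$. The probability that any job accepts a wrong row is therefore at most $\sum_g\beta_g\le\alpha$.

*Budget.* Fix $\mathcal C$ and $\delta$, and put $\varepsilon=1/\lceil11/\delta\rceil$. Choose a screening procedure as follows.

- If $\mathcal C$ is additive, use Procedure 1 with a $d$ for which no member has an $\varepsilon$-diagonal of size $d$.
- If $\mathcal C$ is intermediate, use Procedure 2 with $d$ and rational $\eta\le\varepsilon$ for which no member has an $\eta$-flat $\varepsilon$-diagonal of size $d$. Set $\rho=1/(2d^2+1)$.
- If $\mathcal C$ is multiplicative, use the procedure of Proposition 3.

For an instance with gap at least $\delta$, let $\theta$ be the least multiple of $\varepsilon$ that is at least $v_{i^*}+2\varepsilon$. Then the matrix is separated both with and without row $i^*$. As the instance varies, only finitely many values of $\theta$ arise.

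By Propositions 1–3, a job $g$ with this configuration accepts within $C_gB_{\mathcal C}(k,m)$ of its own observations with probability at least some $p>0$. Here $p$ depends only on $\mathcal C$ and $\delta$, and $C_g$ depends in addition on $\beta_g$.

Choose $g_0$ so that each of these finitely many configurations occurs at least $p^{-1}\log(1/\alpha)$ times among the first $g_0$ jobs. The jobs are independent, and job $g$ receives one slot in every $2^g$. With probability at least $1-\alpha$, the procedure therefore stops within $2^{g_0}\lceil\max_{g\le g_0}C_g\,B_{\mathcal C}(k,m)\rceil$ observations.

Finally, on any instance with a positive gap, infinitely many independent jobs based on Proposition 3 have acceptance probability bounded away from zero. So the procedure stops almost surely. ∎

### EC.4.2. Proof of Corollary 1

Let $\mathcal C$ be additive and put $\varepsilon=\gamma/3$. Choose $d$ so that no member has an $\varepsilon$-diagonal of size $d$. For each multiple $u$ of $\varepsilon$ in $[0,1]$, apply Lemma 2 with $a=u-2\varepsilon$. The union of the resulting sets has at most $(1+1/\varepsilon)d^4$ columns, and on it every row comes within $3\varepsilon$ of $v_i$.

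Conversely, the submatrix of a $2\gamma$-diagonal of size $d$ belongs to $\mathcal C$ and needs all $d$ of its columns. Hence $d\le r$. ∎

### EC.4.3. Proof of Theorem 4

Suppose $\mathcal C$ has large diagonals, and take $a,b,c,\gamma$ from Lemma EC.1. In $T_{2n}(a,b,c)$, average rows $s$ and $2n+1-s$ for each $s\in[n]$. Then average the columns in the same way.

Each off-diagonal entry of the resulting $n\times n$ matrix is the average of two copies of $a$ and two copies of $b$. Each diagonal entry is $(2c+a+b)/4$, which exceeds $(a+b)/2$ by at least $\gamma/2$.

Apply the same operations to members of $\mathcal C$ that converge to $T_{2n}(a,b,c)$. This gives $\eta$-flat $(\gamma/3)$-diagonals of size $n$ for every $n$ and every $\eta>0$. ∎

### EC.4.4. Proof of Theorem 5

The distributions in a $\gamma$-diagonal are pairwise at least $\gamma$ apart in total variation. If $\mathcal F$ is totally bounded, their number is bounded, and the class is additive.

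Otherwise there are $\gamma>0$, distributions $P_1,P_2,\ldots\in\mathcal F$, and events $A_{st}$ such that $P_s(A_{st})-P_t(A_{st})\ge\gamma$ for all $s<t$.

Fix $\eta\le\gamma/50$. Color each triple of indices by all the values $P_u(A_{st})$ with $u,s,t$ in the triple and $s<t$, rounded to precision $\eta$. By Ramsey's theorem we may pass to an infinite monochromatic subsequence and renumber it. Then $P_u(A_{st})$ is within $\eta$ of constants $a_1,\dots,a_5$ in the respective cases
$$u<s,\qquad u=s,\qquad s<u<t,\qquad u=t,\qquad u>t.$$

Since $a_2-a_4\ge\gamma-2\eta$, one of the numbers $z=a_2-a_3$ and $z=a_4-a_3$ has $|z|\ge\gamma/2-\eta$. For $s\in[d]$, define accordingly
$$g_s=\mathbf 1_{A_{2s,2d+1}}-\mathbf 1_{A_{2s-1,2d+1}}\qquad\text{or}\qquad g_s=\mathbf 1_{A_{1,2s}}-\mathbf 1_{A_{1,2s+1}}.$$
In both cases, for $u\in[d]$, the integral $\int g_s\,dP_{2u}$ is within $2\eta$ of $z$ when $u=s$, and within $2\eta$ of zero otherwise.

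The functions $h_s=(1+\operatorname{sign}(z)g_s)/2$ take values in $[0,1]$. The matrix $(\int h_s\,dP_{2u})_{s,u\in[d]}$ has off-diagonal entries within $\eta$ of $1/2$ and diagonal entries at least $1/2+\gamma/4-3\eta/2$. It is a $2\eta$-flat $(\gamma/5)$-diagonal. Since $d$ and $\eta$ are arbitrary, the class is multiplicative. ∎

### EC.4.5. Proof of Proposition 4

Let $\mu_{i1}=1/2$ for $i\ge2$, and let all other means be zero. With budget $N$, some scenario $(i,j)$ with $i,j\ge2$ receives at most $N/((k-1)(m-1))$ observations in expectation. Raise its mean to one.

Both matrices have rank at most two and gap at least $1/2$. The unique worst-case column of row $i$ differs between them, so the probability of naming column $j$ for that row changes by at least $0.8$. By (EC.1) and (EC.2),
$$0.64\le\frac{N}{4(k-1)(m-1)},$$
which gives $N\ge2(k-1)(m-1)$. ∎
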